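# Asymptotically Optimal Efficacy Regret for Fixed-Budget MTD Identification

Claude

*Autonomous unpublished manuscript*

## I. Model Description

We study the trial model of [1], with doses $d_1<\dots<d_K$, $K\ge2$, and a budget of $n$ patients. Patient $t$ receives dose $I(t)$, chosen from earlier outcomes and possibly at random. We then observe efficacy $X_t\sim\mathrm{Ber}(q_{I(t)})$ and toxicity $Y_t\sim\mathrm{Ber}(p_{I(t)}(a))$. Given the dose, these outcomes are taken to be independent of each other and of the past. The vector $q\in[0,1]^K$ is arbitrary, while toxicity follows the one-parameter model of [2]:

$$p_k(a)=\left(\frac{\tanh d_k+1}{2}\right)^a,\qquad a>0. \tag{1}$$

For a target $\theta\in(0,1)$, the maximum tolerated dose (MTD) is $k(a)=\arg\min_k|p_k(a)-\theta|$. With $q^*=\max_kq_k$ and $\Delta_k=q^*-q_k$, the efficacy regret is $R(n)=\mathbb E\sum_{t\le n}\Delta_{I(t)}$.

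The aggressive model of [1, eq. (17)] asks for the least regret of a trial that must also name the MTD with probability $1-\delta$. That paper gives no analysis of this problem. It views the task as regret minimization combined with fixed-confidence identification, and expects toxicity to be the easy part because every dose is informative about $a$. We find the least regret to first order in $n$, in the regime of Assumption 1 below.

Let $m_i$ solve $p_i(m_i)+p_{i+1}(m_i)=2\theta$. Then $m_1<\dots<m_{K-1}$, and $k(a)$ steps from $i$ to $i+1$ as $a$ crosses the *boundary* $m_i$. No policy is reliable arbitrarily close to a boundary. We call a policy with recommendation $\hat k$ *accurate* if

$$\mathbb P_{a,q}[\hat k\ne k(a)]\le\delta\quad\text{for all }q\text{ and all }a\text{ with }\min_i|a-m_i|\ge\varepsilon. \tag{2}$$

Put $L=\log(1/\delta)$. At a boundary $m$, which we suppress from the notation, the Fisher information of dose $k$ and its relative value are

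$$J_k=\frac{p_k'(m)^2}{p_k(m)(1-p_k(m))},\qquad J=\max_kJ_k,\qquad \rho_k=J_k/J .$$

**Assumption 1.** *As $n\to\infty$, we have $\delta\to0$ and $\varepsilon\to0$, and at each boundary $n\varepsilon^2J/(2L)$ converges to some $T\in(1,\infty)$.*

Lemma 3 shows that (2) is impossible if some $T<1$. Thus $T$ measures the budget in units of the least budget that resolves the boundary. Note that $L=o(n)$.

The least regret per patient at which information can be collected at rate $v\in[0,1]$ is

$$f(v)=\min\Big\{\sum_kw_k\Delta_k:\ w\text{ a probability vector},\ \sum_kw_k\rho_k\ge v\Big\}=\sum_kc_k\,(v-\rho_k)_+ . \tag{3}$$

This function is convex, nondecreasing and piecewise linear. The $c_k\ge0$ are its slope increments, with $c_k=0$ if $\rho_k=1$. Define

$$\Psi_x(\rho)=\begin{cases}\big(x\sqrt{1-\rho}+\sqrt{1-x^2\rho}\,\big)^{-2},&\rho(1+x^2)\le1,\\ \rho,&\text{otherwise,}\end{cases}\qquad V_x=\sum_kc_k\Big(\frac{\Psi_x(\rho_k)}{T}-\rho_k\Big)_+ . \tag{4}$$

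Let $V(a,q)$ be $V_x$ at the boundary $m$ nearest to $a$, with $x=|a-m|/\varepsilon$. Under Assumption 1 we prove the following.

- Every accurate policy has $R(n)\ge nV(a,q)-o(n)$ at every instance, and one policy attains this at all instances (Theorems 4 and 7).
- The regret can be linear where the fixed-confidence bound is zero. The deadline constrains *when* information is collected, as well as how much.
- One half is a sharp threshold. If the most effective dose has $\rho_k\ge1/2$, then $V=0$ for every $T>1$ and every $a$ covered by (2). If also $L/\log n\to\infty$, that dose is unique and $q\in(0,1)^K$, an accurate policy has regret at most the Lai–Robbins rate (Corollary 8 and Theorem 9).

As in [1, eq. (17)], there is no constraint on overdosing, and model (1) is assumed correct.

Model (1) is also used in [3], which bounds the regret and recommendation error of particular algorithms. Bandit designs for dose finding are studied in [4]. The conflict between regret and identifying the *most rewarding* arm is bounded for a fixed budget in [5], [6] and resolved for fixed confidence in [7]. The trade-off between regret and confidence-interval length is found up to constants in [8]. Controlled sensing has been analyzed with a deadline but no costs [9], and with costs but no deadline [10].

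The closest mechanism to ours is that of [11], which prolongs a test only when the data are ambiguous, with a single source of observations. Our monitoring rule is in the spirit of the conditional error principle [12]. The concave-majorant argument is the taut-string principle of transmission scheduling [13]. To our knowledge, formula (4) and the threshold one half are new.

### A. Optimal Regret

*1) Problem Formulation:* At each boundary define the accumulated information and score

$$\tau_t=\frac Tn\sum_{j\le t}\rho_{I(j)},\qquad Z_t=\frac{T}{n\varepsilon J}\sum_{j\le t}\frac{(Y_j-p_{I(j)}(m))\,p'_{I(j)}(m)}{p_{I(j)}(m)(1-p_{I(j)}(m))}.$$

If $a=m+x\varepsilon$, then $Z_t$ is typically close to $x\tau_t$. We rescale time to $s=Tt/n\in[0,T]$, so that the information still obtainable at time $s$ is at most $T-s$. For $x,\tau,r\ge0$ put

$$g_x(\tau,r)=(1+x)^2\tau+\frac{(r-x\tau)_+^2}{r},\qquad h_x(s)=\min\{\tau\ge0:\ g_x(\tau,T-s)\ge1\}, \tag{5}$$

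where the fraction is $0$ if $r=0$. Let $H_x$ be the least concave majorant of $h_x$ on $[0,T]$. It will turn out that $h_x$ is the information that every accurate policy must hold, and that $H_x$ is the cheapest schedule for collecting it, whatever $q$ is.

Fix $B\ge1$ with $B^2\rho_k\ge2$ for all doses and boundaries. Then $V_x=0$ for $x\ge B$. Since $f(1)\le1$, we have $\sum_kc_k\le C_0$ for a constant $C_0$ independent of $q$. In this subsection, all $o(\cdot)$ and $O(\cdot)$ terms are uniform in $a$ and $q$.

**Proposition 2.** 1) *The function $g$ is continuous, $g_x(\tau,r)\ge\tau+r$, and*

$$1\le\partial_\tau g\le(1+x)^2,\qquad 0\le\partial_rg\le1,\qquad 0\le\partial_xg\le2(1+x)\tau .$$

2) *The function $h_x(s)$ is jointly continuous and nondecreasing in $s$. Also $H_x(0)=0$ and $0\le H_x'\le1/T$.*

3) *For $\rho\in(0,1]$,*

$$\max\{\tau+\rho r:\ g_x(\tau,r)=1\}=\Psi_x(\rho),\qquad \max_s\,\big(h_x(s)-\rho s\big)=(\Psi_x(\rho)-T\rho)_+ .$$

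4) *If $\tau(\cdot)$ is Lipschitz with $\tau(0)=0$ and $0\le\tau'\le1$, then*

$$\frac1T\int_0^Tf(\tau'(s))\,ds\ge V_x-C_0\max_s\big(h_x(s)-\tau(s)\big)_+ .$$

*For $\tau=H_x$, the left side equals $V_x$.*

*Proof.* Part 1 follows by differentiation and from $g_x(0,r)=r$. It gives the continuity and monotonicity of $h$, and also $h_x(s)\le(1-T+s)_+\le s/T$. This proves part 2.

For part 3, the case $x=0$ is immediate, since $g_0=\tau+r$. Let $x>0$. On the curve $g_x=1$, points with $r<x\tau$ have $\tau=(1+x)^{-2}$, so they are dominated by the point with $r=x\tau$. For $r\ge x\tau$ we have $g_x=(r+\tau)(r+x^2\tau)/r$. Putting $w=\rho+\tau/r\in[\rho,\rho+1/x]$ gives, on the curve,

$$\frac1{\tau+\rho r}=x^2w+x^2(1-\rho)+(1-x^2\rho)+\frac{(1-\rho)(1-x^2\rho)}{w}.$$

If $\rho(1+x^2)\le1$, the minimum is at $w=\sqrt{(1-\rho)(1-x^2\rho)}/x$, which lies in the allowed interval. Otherwise it is at $w=\rho$. Both cases give $\Psi_x(\rho)$. The second identity follows because $h_x=0$ on $[0,T-1]$, while $(h_x(s),T-s)$ traces the curve for $s\in[T-1,T]$.

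For part 4, note that $\int_0^T(\tau'-\rho)_+\ge\max_s(\tau(s)-\rho s)$, with equality for concave $\tau$. Also $\max_s(H_x(s)-\rho s)=\max_s(h_x(s)-\rho s)$. Take $\rho=\rho_k$, multiply by $c_k/T$, sum over $k$ and use part 3. □

*2) Algorithm Description:* The trial has $N$ stages. Stage $\ell$ ends at patient $t_\ell=\lfloor\ell n/N\rfloor$, and we write $s_\ell=\ell T/N$. A base rule allocates the patients for as long as the trial could still be rescued after the next stage.

**Algorithm 1** Monitored Dose Allocation

**Input:** $n,\varepsilon,\theta,N$, the limits $T$, and a base rule.

1. Run stage 1 with the base rule. Solve $\sum_{t\le t_1}p_{I(t)}(\hat a)=\sum_{t\le t_1}Y_t$ for $\hat a\in[0,\infty]$.
2. Select the boundary $m_i$ nearest to $\hat a$ (the largest one if $\hat a=\infty$). All quantities below refer to it. Let $k^\circ$ be a dose with $\rho_{k^\circ}=1$.
3. For $\ell=1,\dots,N-1$, set $\hat x_\ell=|Z_{t_\ell}|/\tau_{t_\ell}$ and test whether
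$$g_{\hat x_\ell}(\tau_{t_\ell},\,T-s_{\ell+1})\ge1+1/N. \tag{6}$$
If (6) holds, run stage $\ell+1$ with the base rule. Otherwise *switch*: give $k^\circ$ to all remaining patients and go to step 4.
4. Output $\hat k=i$ if $Z_n\le0$, and $\hat k=i+1$ otherwise.

The *planned* base rule cycles through the doses in stage 1, which gives empirical efficacies $\hat q$ and the estimate $\hat x=\min\{B,\hat x_1\}$. For stage $\ell+1$ it sets

$$v_\ell=\frac{H_{\hat x}(s_{\ell+1})-H_{\hat x}(s_\ell)}{T/N}+N^{-1/2}.$$

It then uses proportions $w$ that maximize $\sum_kw_k\hat q_k$ subject to $\sum_kw_k\rho_k\ge v_\ell$. Counts are rounded down and the remainder goes to $k^\circ$. We take $N$ so large that $1/T+N^{-1/2}\le1$ and $T-s_1\ge1+1/N$ at every boundary.

*3) Performance Analysis:* The lower bound compares the trial with one whose toxicity parameter changes partway through, so as to erase the evidence collected so far.

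**Lemma 3.** *Fix a boundary, $s\in[0,T]$ and $\eta>0$, and let $t=\lfloor ns/T\rfloor$. For accurate policies, uniformly over $q$ and $a=m+x\varepsilon$ with $|x|\le B$,*

$$\mathbb P_{a,q}\big[g_{|x|}(\tau_t,T-s)\le1-\eta\big]\to0 .$$

*This holds for any limit $T>0$. Taking $s=0$ shows that accuracy requires $T\ge1$.*

*Proof.* We treat $x\ge0$; the other case is its mirror image. Let $E$ be the event in question and $r=T-s$. Put $y=-\min\{1,x\tau_t/r\}$, or $y=-1$ if $r=0$. Let $\mathbb Q$ be the law of the trial with efficacies $q$ when the toxicity parameter is $m+x\varepsilon$ for the first $t$ patients and $m+y\varepsilon$ afterwards. Then $\mathbb Q[E]=\mathbb P_{a,q}[E]$.

Write $\mathrm{kl}$ for the Bernoulli divergence. For bounded $z,z'$,

$$\mathrm{kl}\big(p_k(m+z\varepsilon),p_k(m+z'\varepsilon)\big)=\tfrac12(z-z')^2\varepsilon^2J_k+O(\varepsilon^3)=L(z-z')^2\,\frac{T\rho_k}n+o(L/n).$$

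Hence $\Lambda^\pm=\log(d\mathbb Q/d\mathbb P_{m\pm\varepsilon,q})$ satisfies

$$\Lambda^\pm=L\big[(x\mp1)^2\tau_t+(y\mp1)^2(\tau_n-\tau_t)\big]+o(L)+M^\pm . \tag{7}$$

Here $M^\pm$ is a sum of $n$ martingale differences of size $O(\varepsilon)$ under $\mathbb Q$, so its variance is $O(L)$.

We have $\tau_n-\tau_t\le r+T/n$, and we claim that

$$(x\mp1)^2\tau_t+(y\mp1)^2r\le g_x(\tau_t,r).$$

This is clear if $r=0$. If $x\tau_t\le r$, expanding the squares gives equality for both signs. If $x\tau_t>r$, the two values are $(x-1)^2\tau_t+4r$ and $(x+1)^2\tau_t$, and both are at most $(x+1)^2\tau_t$.

By Chebyshev's inequality, outside an event of $\mathbb Q$-probability $O(1/L)$, both $\Lambda^+$ and $\Lambda^-$ are at most $(1-\eta/2)L$ on $E$. For small $\varepsilon$, the parameters $m\pm\varepsilon$ are covered by (2) and have different MTDs. Every recommendation is therefore wrong for at least one of them. Changing measure on the two error events gives

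$$\mathbb Q[E]\le2\delta e^{(1-\eta/2)L}+O(1/L)\to0.\qquad\square$$

**Theorem 4.** *Under Assumption 1, every sequence of accurate policies satisfies*

$$\liminf_{n\to\infty}\ \inf_{a,q}\ \big(R(n)/n-V(a,q)\big)\ge0 .$$

*Proof.* Only $x=|a-m|/\varepsilon\le B$ needs attention. Let $\tau(\cdot)$ interpolate the values $\tau(Tt/n)=\tau_t$ linearly. Since $\partial_\tau g\ge1$, Lemma 3 gives $\mathbb P[\tau(s)<h_x(s)-\eta]\to0$ for each fixed $s$ and $\eta$.

The path $\tau$ is 1-Lipschitz and $h_x$ is nondecreasing. A finite grid therefore shows that $\max_s(h_x(s)-\tau(s))_+\to0$ in probability, uniformly in the instance. This quantity is at most 1, so it also tends to 0 in mean. Finally, $\Delta_k\ge f(\rho_k)$ gives

$$\frac1n\sum_{t\le n}\Delta_{I(t)}\ge\frac1T\int_0^Tf(\tau'(s))\,ds .$$

Take expectations and apply Proposition 2(4). □

**Lemma 5.** *Fix a boundary, $N$ and $\eta\in(0,1]$. For $|x|\le B$ put $D_t=Z_t-x\tau_t$. The following hold uniformly over all policies and all such $x$.*

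1) *If $a\ge m+x\varepsilon$, then $\mathbb P[\min_tD_t\le-\eta]\le\delta^{\eta^2/T-o(1)}$. If $a\ge m+B\varepsilon$, then $\mathbb P[Z_n\le0]=o(\delta)$. The mirror statements hold as well.*

2) *If $a=m+x\varepsilon$ and $0\le\ell<N$, then $\mathbb P[W_\ell\ge1+\eta]=o(\delta)$, where*

$$W_\ell=\frac{D_{t_\ell}^2}{\tau_{t_\ell}}+\frac{(D_n-D_{t_\ell})^2}{\tau_n-\tau_{t_\ell}}$$

*and the first term is omitted for $\ell=0$.*

*Proof.* Let $a=m+x\varepsilon$ and condition on the past and on $I(t)=k$. The increment of $Z$ has size $O(\varepsilon/L)$, mean $xT\rho_k/n+O(\varepsilon/n)$ and variance $(1+o(1))T\rho_k/(2Ln)$. Expanding its log moment generating function shows that, for $\lambda_j$ in a fixed bounded set,

$$\exp\Big(L\sum_{j\le t}\big[2\lambda_j(D_j-D_{j-1})-\lambda_j^2(\tau_j-\tau_{j-1})\big]-t\cdot o(L/n)\Big) \tag{8}$$

is a supermartingale. The increment of $Z$ is stochastically increasing in $a$. So if all $\lambda_j\le0$, then (8) is a supermartingale for every $a\ge m+x\varepsilon$.

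For the first claim of part 1, take $\lambda_j=-\eta/T$, and use $\tau_t\le T$ and Ville's inequality. For the second, take $x=B$ and $\lambda_j=-B$. On $\{Z_n\le0\}$, the sum in (8) at $t=n$ is then at least $B^2\tau_n\ge2$.

For part 2, each denominator $\sigma$ in $W_\ell$ lies in $[\sigma_0,T]$, where $\sigma_0=T\min_k\rho_k/(2N)$. Let $\mathcal G$ be a sufficiently fine finite grid of $[-\sqrt{2/\sigma_0},\sqrt{2/\sigma_0}]$ that includes the endpoints. Since $2\lambda D-\lambda^2\sigma=D^2/\sigma-\sigma(\lambda-D/\sigma)^2$, every real $D$ satisfies

$$\max_{\lambda\in\mathcal G}\,(2\lambda D-\lambda^2\sigma)\ge\min\{D^2/\sigma,\,2\}-\eta/4 .$$

Use one grid value in (8) for $j\le t_\ell$ and another for $j>t_\ell$. If $W_\ell\ge1+\eta$, some pair makes the sum at least $1+\eta/2$. The probability of this is at most $|\mathcal G|^2\delta^{1+\eta/2-o(1)}$. □

**Lemma 6.** *For each fixed $N$ as above there is $n(N)$ such that, for $n\ge n(N)$, Algorithm 1 is accurate with every base rule.*

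*Proof.* Let $a$ be covered by (2). Suppose first that $m_i$ is selected although $a>m_{i+1}$. Then $\hat a\le(m_i+m_{i+1})/2$, so $\sum_{t\le t_1}(Y_t-p_{I(t)}(a))\ge ct_1$ for a constant $c>0$ depending only on the model. By the Azuma–Hoeffding inequality, this has probability at most $e^{-2c^2t_1}=o(\delta)$. The case $a<m_{i-1}$ is symmetric.

Otherwise $k(a)\in\{i,i+1\}$. Put $x=(a-m_i)/\varepsilon$, so that $|x|\ge1$. An error implies $xZ_n\le0$. If $|x|>B$, this has probability $o(\delta)$ by Lemma 5(1).

Now let $|x|\le B$ and suppose that an error occurs. Let $\ell$ be the last index at which (6) was passed, with $\ell=0$ if there is none. All stages after stage $\ell+1$ use $k^\circ$, so

$$r:=\tau_n-\tau_{t_\ell}\ge T-s_{\ell+1}.$$

We show that $W_\ell\ge1+1/N$. If $\ell=0$, then $W_0\ge\tau_n\ge T-s_1\ge1+1/N$.

If $\ell\ge1$, assume by symmetry that $x\le-1$ and $Z_n\ge0$. Write $z=Z_{t_\ell}$ and $\tau=\tau_{t_\ell}$. The expression

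$$W_\ell=\frac{z^2}\tau+\frac{(Z_n-z)^2}r+2|x|Z_n+x^2(\tau+r)$$

increases with $|x|$. Replacing $|x|$ by 1 gives

$$W_\ell\ge\frac{(z+\tau)^2}\tau+\frac{(Z_n-z+r)^2}r\ge\frac{(z+\tau)^2}\tau+\frac{(r-z)_+^2}r .$$

For $z\ge0$, the right side equals $g_{\hat x_\ell}(\tau,r)$. For $z<0$, it equals

$$\frac{z^2}\tau+\frac{z^2}r+\tau+r=\frac{(|z|+\tau)^2}\tau+\frac{(r-|z|)^2}r\ge g_{\hat x_\ell}(\tau,r).$$

Since $g$ is nondecreasing in $r$, (6) gives $W_\ell\ge1+1/N$. By Lemma 5(2) and a union bound over $\ell$ and the boundaries, the total error probability is $o(\delta)$, uniformly over base rules. □

**Theorem 7.** *Under Assumption 1 there is a sequence $N=N_n\to\infty$ such that Algorithm 1 with the planned rule is accurate for all large $n$ and*

$$\sup_{a,q}\big|R(n)/n-V(a,q)\big|\to0 .$$

*Proof.* First fix a large $N$. Write $o_P(1)$ for terms that tend to 0 in probability, uniformly in $(a,q)$. At the selected boundary put $x=\min\{B,|a-m|/\varepsilon\}$. Hoeffding's inequality and Lemma 5(1), applied at every boundary, give

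$$\hat q=q+o_P(1),\qquad\hat x=x+o_P(1),\qquad\hat x_\ell\ge x-o_P(1)\ \text{ for all }\ell .$$

If there has been no switch before test $\ell$, then

$$\tau_{t_\ell}\ge H_{\hat x}(s_\ell)+N^{-1/2}s_\ell-T/N-o(1)\ge h_x(s_\ell)+N^{-1/2}s_\ell-T/N-o_P(1).$$

By Proposition 2(1), the left side of (6) is at least $g_x(\tau_{t_\ell},T-s_\ell)-T/N-o_P(1)$. For $s_\ell\le(T-1)/2$ we bound this using $g\ge r$, and for larger $s_\ell$ using $\partial_\tau g\ge1$. In both cases the left side of (6) is at least

$$1+\tfrac12(T-1)N^{-1/2}-2T/N-o_P(1).$$

For large $N$, a switch therefore has probability $o(1)$.

Without a switch, stage 1 contributes at most $n/N$ to $\sum_t\Delta_{I(t)}$. Stage $\ell+1$ contributes at most $(n/N)(f(v_\ell)+o_P(1))$. Since $f$ is convex and $C_0$-Lipschitz, Jensen's inequality and Proposition 2(4) give

$$\frac1n\sum_t\Delta_{I(t)}\le V_{\hat x}+C_0N^{-1/2}+1/N+o_P(1).$$

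By continuity of $\Psi$, we have $V_{\hat x}=V_x+o_P(1)$. If $x=B$, then $V_x=0$. If $x<B$ and $\varepsilon$ is small, the selected boundary is the one nearest to $a$, and $V_x=V(a,q)$. Hence

$$\limsup_n\ \sup_{a,q}\big(R(n)/n-V(a,q)\big)\le(C_0+1)N^{-1/2}.$$

Choose $N_n\to\infty$ so slowly that $n\ge n(N_n)$ eventually and the supremum is eventually at most $(C_0+2)N_n^{-1/2}$. Theorem 4 gives the other direction. □

The fixed-confidence argument uses only the case $s=T$ of Lemma 3, namely $(1+x)^2\tau_n\ge1-o_P(1)$. It yields (4) with $\Psi_x(\rho)$ replaced by $(1+x)^{-2}$, which is strictly smaller when $x>0$.

For example, take two doses with efficacy gap $\Delta$, where the better dose has $\rho=1/4$. Let $x=1$ and $T=1.1$. The fixed-confidence bound is then $0$, whereas $V=\frac{4\Delta}3\big(\frac1{3.3}-\frac14\big)\approx0.071\Delta$. The better dose alone supplies enough information in total, but supplies it too late. At the other extreme, insisting on the fixed-sample requirement $\tau_n\ge1$ costs $f(1/T)\approx0.88\Delta$ per patient.

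### B. Logarithmic Regret

*1) Problem Formulation:* We now ask when identification is free. At a given boundary, let $\rho^*$ be the largest $\rho_k$ among the most effective doses.

**Corollary 8.** *Under Assumption 1, $V_x=0$ if and only if $\Psi_x(\rho^*)\le T\rho^*$. If $\rho^*\ge1/2$, this holds for all $x\ge1$ and $T>1$. If $\rho^*<1/2$ and $T<1/(4\rho^*(1-\rho^*))$, then every accurate policy has linear regret at $a=m\pm\varepsilon$.*

*Proof.* The function $f$ vanishes exactly on $[0,\rho^*]$, and $\Psi_x(\rho)/\rho$ is nonincreasing in $\rho$ by Proposition 2(3). This gives the equivalence. If $x\ge1$ and $\rho\ge1/2$, then $\Psi_x(\rho)=\rho$. If $\rho<1/2$, then $\Psi_1(\rho)=1/(4(1-\rho))$, and Theorem 4 applies. □

*2) Algorithm Description:* We run Algorithm 1 with $N=N_n$ and with KL-UCB on the efficacy outcomes as the base rule. Its exploration function is $\log t+3\log\log t$.

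Let $N_k(n)$ count the assignments to dose $k$ in an uninterrupted run of KL-UCB. We use two published facts, valid for $q\in(0,1)^K$ and $\Delta_k>0$:

- $\mathbb EN_k(n)\le(1+o(1))\log n/\mathrm{kl}(q_k,q^*)$, by [14, Theorem 1].
- $\mathbb P[N_k(n)\ge(1-\gamma)\log n/\mathrm{kl}(q_k,q^*)]\to1$ for every $\gamma>0$, by [15, Theorem 2].

*3) Performance Analysis:* In this part $q$ is fixed, and the $o(\cdot)$ terms may depend on the instance.

**Theorem 9.** *Let Assumption 1 hold and $L/\log n\to\infty$. Fix $q\in(0,1)^K$ with a unique best dose $k^*$, and let $a=a_n$ be any sequence. Suppose that at each boundary $x=\liminf|a_n-m|/\varepsilon\in[0,\infty]$ satisfies $\Psi_x(\rho_{k^*})<T\rho_{k^*}$, where $\Psi_\infty(\rho)=\rho$. Then the policy above is accurate for all large $n$, and*

$$R(n)\le(1+o(1))\sum_{k\ne k^*}\frac{\Delta_k}{\mathrm{kl}(q_k,q^*)}\log n .$$

*The condition on $a_n$ holds whenever each $a_n$ is covered by (2) and $0.025\le p_{k^*}(a_n)\le0.65$.*

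*Proof.* Accuracy follows from Lemma 6. At each boundary write $\rho=\rho_{k^*}$. Choose $x'\in[0,B]$ such that $\Psi_{x'}(\rho)<T\rho$ and $|a_n-m|\ge x'\varepsilon$ for large $n$.

For $s<T-1$ we have $g_{x'}(\rho s,T-s)\ge T-s>1$. For $s\ge T-1$, Proposition 2(3) gives $\rho s>h_{x'}(s)$, so again $g_{x'}(\rho s,T-s)>1$. By compactness, this function of $s$ is at least $1+\beta$ for some $\beta>0$.

Couple the trial with an uninterrupted run of KL-UCB, and put $S=\sum_{k\ne k^*}N_k(n)$. Suppose that $S\le\eta n$, and that $|Z_t|\ge x'\tau_t-\eta$ for all $t$ at every boundary. Up to any switch we then have $\tau_{t_\ell}\ge\rho s_\ell-T\eta-T/n$. By Proposition 2(1), the left side of (6) is at least $1+\beta-O(\eta+1/N_n)$. For a small fixed $\eta$ and large $n$, no switch occurs. Lemma 5(1) now gives

$$R(n)\le\sum_k\Delta_k\,\mathbb EN_k(n)+n\,\mathbb P[S>\eta n]+n\delta^{c}$$

for some $c>0$. The last term tends to 0.

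Let $\mu=\sum_{k\ne k^*}1/\mathrm{kl}(q_k,q^*)$. The two quoted facts give $\mathbb P[(1-\gamma)\mu\log n\le S\le\eta n]\to1$, and hence

$$(\mu+o(1))\log n\ge\mathbb ES\ge(1-\gamma-o(1))\mu\log n+\eta n\,\mathbb P[S>\eta n].$$

As $\gamma$ is arbitrary, $n\,\mathbb P[S>\eta n]=o(\log n)$. This proves the regret bound.

For the last claim, only boundaries with $1\le x<\infty$ matter, and there $p_{k^*}(m)\in[0.025,0.65]$. Model (1) gives $J_k=\phi(p_k(m))/m^2$ with $\phi(p)=p\log^2p/(1-p)$. This function is unimodal with maximum below $0.65$, and it exceeds $0.34$ at both $0.025$ and $0.65$. Hence $\rho_{k^*}>1/2$ and $\Psi_x(\rho_{k^*})=\rho_{k^*}$. □

The switch in Theorem 9 almost never happens, but it cannot be omitted. The reason is that a low-regret rule can be misled into settling on a poor dose, a phenomenon studied in [16].

**Theorem 10.** *Under Assumption 1, suppose a policy has $R(n)=o(L)$ at a boundary $a=m$ for every fixed $q\in(0,1)^K$. Then for every such $q$,*

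$$\max_{a\in\{m-\varepsilon,\,m+\varepsilon\}}\mathbb P_{a,q}[\hat k\ne k(a)]\ge\delta^{\,T\min_k\rho_k+o(1)} .$$

*Proof.* Let $j$ minimize $\rho_j$. Put $q'_j=q_j$ and $q'_k=q_j/2$ for $k\ne j$, and let $\mathbb Q=\mathbb P_{m,q'}$. Under $\mathbb Q$, the expected number of patients not given dose $j$ is $o(L)$. Hence $\tau_n\to T\rho_j$ in probability, and the efficacy outcomes contribute $o_P(L)$ to $\log(d\mathbb Q/d\mathbb P_{m\pm\varepsilon,q})$. As in (7), the toxicity outcomes contribute $L(T\rho_j+o_P(1))$. One of the two error events has $\mathbb Q$-probability at least $1/2$, and changing measure on it gives the bound. □

Thus, when $L/\log n\to\infty$, unmonitored KL-UCB can be accurate only if $T\ge1/\min_k\rho_k$, whatever its final recommendation rule. Its budget is set by the least informative dose, even at instances where it rarely gives that dose. With monitoring, every $T>1$ suffices.
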